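# Optimal Motion Planning under Differential Constraints: Undecidability of the Driftless Case with Two or More Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based planners for driftless systems converge to the optimal cost when the optimal path satisfies a clearance condition. We ask whether this cost can be computed from the problem data, and show that it cannot even be approximated. Consider any bracket-generating driftless system with rational, pointwise independent vector fields, controls available in every direction, and at least two nonholonomic constraints. The four-state kinematic car is an example. We construct one bounded, connected, semialgebraic free region of its configuration space in which no algorithm approximates the shortest path length for given endpoints within any constant factor. This holds whether or not paths may touch the obstacles. In this region no computable planner is asymptotically optimal on all queries. For regular systems, the number of samples that DPRM\* and DFMT\* need to find a short path has no computable bound, even on queries where they provably find one. The region narrows to a cusp at one point. For one explicit eight-state system we remove the cusp: when the obstacles are part of the input and may be touched, the optimal cost is inapproximable for $C^r$ boundaries, for every finite $r$.

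## I. Introduction

Differential constraints do not make it harder to decide whether a controllable driftless robot can reach its goal. If the vector fields are bracket generating, any path in the open free space can be replaced by a dynamically feasible one [2]. For semialgebraic obstacles the question is thus the piano mover's problem, which is decidable [3]. The replacement path may be very long, however, and this motivates planners that optimize over dynamically feasible paths directly.

Building on [4], [5], Schmerling, Janson, and Pavone [1] proved that two such planners, DPRM\* and DFMT\*, are asymptotically optimal for driftless systems, and gave convergence rates. Their result has two qualifications. The optimal path must have weak $\delta$-clearance, which they expect to hold whenever there are no infinitesimally narrow passages. Also, the rates apply only beyond a sample size that depends on the problem in an unspecified way. Other guarantees, from classical approximation schemes to recent kinodynamic planners, likewise assume a clearance condition or compare against paths of prescribed clearance [6]–[11]. It is natural to ask whether a better algorithm could remove these qualifications.

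The known lower bounds do not exclude this. Shortest path problems are NP-hard among polyhedra in space [12] and under a curvature bound in the plane [13], and the number of maneuvers needed to follow a path grows as its clearance shrinks [14]. Without differential constraints, the length metric of a compact connected semialgebraic set is within a factor $1+\varepsilon$ of a semialgebraic function, even if the set has cusps [15]. Undecidability is known for particle dynamics [16], hybrid systems [17], and mechanisms with friction [18], but there it is exact reachability that is undecidable. A controllable robot can leave any simulated computation and reach any state it likes. We know of no earlier undecidability result for the problem posed in [1].

*Statement of Contributions:* We show that neither qualification can be removed. Our standing assumptions (Section III) are that the vector fields are rational, pointwise independent, and bracket generating, that the control set contains a neighborhood of the origin, and that obstacles are semialgebraic subsets of the configuration space.

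First, for *every* such system with at least two constraints, there is a *fixed* scene in which the optimal cost cannot be approximated within any constant factor (Theorem VI.1 and Corollary VI.2). The same holds for the infimum over paths of positive clearance, although every query has such a path.

Second, in this scene every computable planner fails on some query to approach the optimum, by an arbitrarily large factor (Corollary VI.3). Under the regularity assumptions of [1], the number of samples needed by DPRM\* and DFMT\* has no computable bound (Corollary VI.4).

Third, for an explicit system with eight states and three inputs, the optimal cost in the closed free space is inapproximable even over scenes with $C^r$ boundary (Theorem VI.5).

The main idea is that a thin free space can force the robot to move by whole parking maneuvers. Two nonholonomic coordinates then act as integer counters. The robot can always falsify a counter, but only by traveling a long way. We borrow the arithmetic coding of counter machines from Minsky [20] and Conway [21], and the compression of an infinite run into finite time from Asarin and Maler [19]. The third result also uses the spiral constraint of Augier, Korda, and Rios-Zertuche [22], who showed that a trajectory on a smooth boundary need not be approximable in cost from the interior.

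*Organization:* Section II collects background and two preparatory lemmas, and Section III defines the problem. Section IV constructs the scene and Section V analyzes its trajectories. Section VI proves and discusses the undecidability results, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Background Material

### A. Driftless Systems and Chained Form

Let $\mathcal M\subset\mathbb R^n$ be open, and consider the system $\Sigma$ given by

$$\dot x(s)=\sum_{i=1}^m g_i(x(s))\,u_i(s),\qquad u(s)\in U. \tag{1}$$

We take the $g_i$ to be linearly independent at each point. Their span $\Delta$ is then defined by $\kappa=n-m$ *constraints*. The system is *bracket generating* if iterated Lie brackets of the $g_i$ span $\mathbb R^n$ everywhere. In that case, Chow's theorem joins any two points of a connected open set by a trajectory inside the set. If brackets of length at most $j$ span at a point, then the obstacle-free distance satisfies $d(x,x')=O(|x-x'|^{1/j})$ near that point [23].

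The kinematic car has position $(x_1,x_2)$, heading $\vartheta$, and steering angle $\phi$. In the coordinates $t=x_1$, $y_0=x_2$, $y_1=\tan\vartheta$, $y_2=\tan\phi/\cos^3\vartheta$, its two constraints take the chained form $dy_0=y_1\,dt$, $dy_1=y_2\,dt$ [24]. Every system we consider has an approximate chained form somewhere.

**Lemma II.1 (Approximate chained form).** *Let the $g_i$ be bracket generating, with components that are rational functions over $\mathbb Q$. Let $\kappa\ge2$ and $k\ge 2$. There is a polynomial map $\Psi$ with real algebraic coefficients, mapping a neighborhood of $0$ diffeomorphically into $\mathcal M$, with the following property. In its coordinates $(t,y,v)\in\mathbb R\times\mathbb R^{\kappa+1}\times\mathbb R^{m-2}$, the constraints are*

$$dy_j=y_{j+1}\,dt+\theta_j,\qquad j=0,\dots,\kappa-1, \tag{2}$$

*where each $\theta_j$ is a combination of $dt,dy_\kappa,dv$ with smooth coefficients of size $O(|y|^2+|v|+|t|^k)$.*

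For the car one may take $\theta_j=0$, and $v$ is absent.

### B. Semialgebraic Sets and Computability

Our semialgebraic sets are defined by polynomials with rational coefficients. We use the following standard facts [25]. First-order sentences about such sets are decidable (Tarski's theorem). Their images under semialgebraic maps, interiors, closures, and connected components are again such sets and can be computed. A nonempty one contains a point with real algebraic coordinates. Allowing real algebraic coefficients gives the same class of sets.

Partition $\mathbb N$ according to the behavior of the $e$-th program on input $e$. Put $e\in\mathrm{Acc}$ if it halts with output $0$, $e\in\mathrm{Rej}$ if it halts with another output, and $e\in\mathrm{Div}$ if it never halts. The sets Acc and Rej are recursively enumerable. They are also *inseparable*: no decidable set contains Acc and misses Rej, as one sees by running its indicator function on its own index. In particular, neither set is decidable.

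A finite union $\mathcal L\subset\mathbb R^2$ of lines of positive slope defines a locally finite bipartite graph $G$. Its vertices are the *columns* $X=1,2,\dots$ and the *rows* $Y=1,2,\dots$. We call the number $X$ or $Y$ the *index* of the vertex. Each positive lattice point $(X,Y)\in\mathcal L$ is an *edge* joining column $X$ to row $Y$.

Given two edges $Z,Z'$, a *checkpoint* is an edge other than $Z$ whose deletion leaves $Z$ in a finite component containing neither end of $Z'$.

**Lemma II.2 (Lattice graph).** *There are a finite union $\mathcal L$ of rational lines of positive slope and an algorithm that, given $e,L\in\mathbb N$, outputs distinct edges $Z,Z'$ of $G$ with the following properties. All vertices in their components have index at least $L$, and the component of $Z'$ is infinite. Moreover:*

- *(a) If $e\in\mathrm{Acc}$, then $Z$ and $Z'$ are in the same component. There are at least $T(e)$ checkpoints, where $T$ is not bounded on Acc by any computable function.*
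- *(b) If $e\in\mathrm{Rej}$, then the component of $Z$ is finite.*
- *(c) If $e\in\mathrm{Div}$, then the component of $Z$ is infinite and does not contain $Z'$.*

## III. Problem Formulation

*1) Assumptions on the system:* The components of the $g_i$ are rational functions over $\mathbb Q$ without poles in $\mathcal M$. The $g_i$ are pointwise independent and bracket generating. The set $U$ is compact and contains a neighborhood of $0$. We call these assumptions (A).

Up to reparameterization, the trajectories are then the Lipschitz curves tangent to $\Delta$, and they can be reversed. The cost of a trajectory is its Euclidean arc length. Any other Riemannian length would change only the constants in our proofs.

*2) Assumptions on the problem parameters:* A *scene* is a bounded, connected, open semialgebraic set $\Omega$ whose closure lies in $\mathcal M$. We put $\mathcal M_{\rm obs}=\mathcal M\setminus\Omega$ and $\mathcal M_{\rm free}=\operatorname{cl}\Omega$. A *query* consists of a point $x_{\rm init}\in\Omega$ and an open ball $\mathcal M_{\rm goal}$ with closure in $\Omega$, both specified by real algebraic numbers.

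As in [1], a trajectory is *feasible* if it runs in $\mathcal M_{\rm free}$ from $x_{\rm init}$ to $\operatorname{cl}\mathcal M_{\rm goal}$. Let $c^*$ be the infimum of the cost over feasible trajectories. Let $c^\circ$ be the infimum over those that stay in $\Omega$, that is, those with strong $\delta$-clearance for some $\delta>0$. By Chow's theorem, $c^*\le c^\circ<\infty$.

We study the following weak form of optimal planning. A constant-factor approximation of either $c^*$ or $c^\circ$ would solve it.

> **Cost estimation with tolerance $K_0\ge1$:** Given a query, output a rational number $\hat c$ with $\;c^*/K_0-K_0\le\hat c\le K_0\,c^\circ+K_0$.

## IV. A Scene with Two Counters

Fix a system satisfying (A) with $\kappa\ge2$, and take the coordinates of Lemma II.1 with

$$k=36\kappa .$$

In this section and the next we measure length in these coordinates, which changes it by a bounded factor. Define

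$$z=(a,b)=(y_0-ty_1,\;y_1),\qquad q=y_2 .$$

For the car, $a$ and $b$ are the intercept and slope of the line along which it points, and $dz=(-t,1)\,q\,dt$. Thus $z$ is constant when the car drives straight.

We first describe the construction informally. The value of $z$ encodes a *label* $Z=(X,Y)$. The free space is a thin layer around $q=0$ from which two arches branch off and rejoin, one in $t>0$ and one in $t<0$. Driving out over an arch and backing up straight changes $X$, or respectively $Y$, by exactly one. A wall at $t=0$ lets the robot through only if its label is close to $\mathcal L$. Short trajectories therefore follow walks in $G$.

### A. Labels

Choose an integer $A$ such that all slopes of $\mathcal L$ lie in $(2/A,A/2)$. For a large integer $R$, let

$$\mathcal K=\{(X,Y):X,Y\ge R,\ 1/A\le Y/X\le A\}.$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on the system and on $\mathcal L$, but not on $R$ or on the query. Put

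$$\Lambda(Z)=\big(Y^{-k-3}-X^{-k-3},\;X^{-k}+Y^{-k}\big),$$

$$\mu(X)=(X-1)^{-k}-X^{-k},\qquad \tau(X)=\frac{(X-1)^{-k-3}-X^{-k-3}}{\mu(X)} .$$

Then $\mu=\Theta(X^{-k-1})$ and $\tau=\Theta(X^{-3})$. Both are rational functions, so their logarithmic derivatives are $O(1/X)$.

The tent function $W(u)=\max(0,2-4|u-1|)$ is supported on $[1/2,3/2]$ and satisfies $\int W=\int uW=1$. Define

$$h(X,t)=\frac{\mu(X)}{\tau(X)}\,W\!\left(\frac{t}{\tau(X)}\right).$$

We have $h=O(X^{-k+2})$. Its local Lipschitz constants are $O(X^{-k+1})$ in $X$ and $O(X^{-k+5})$ in $t$. Now set

$$H^0=0,\qquad H^1(Z,t)=h(X,t)+h(Y+1,-t),$$

$$\Phi^i_t(Z)=\Lambda(Z)+\int_0^t(-u,1)\,H^i(Z,u)\,du,\qquad i=0,1 .$$

Thus $\Phi^0_t=\Lambda$. Since $\int h\,dt=\mu$ and $\int t\,h\,dt=\mu\tau$, we obtain

$$\Phi^1_t(X,Y)=\begin{cases}\Lambda(X-1,Y), & t\ge\frac32\tau(X),\\[2pt] \Lambda(X,Y), & -\frac12\tau(Y+1)\le t\le\frac12\tau(X),\\[2pt] \Lambda(X,Y+1), & t\le-\frac32\tau(Y+1).\end{cases} \tag{3}$$

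These three ranges are exactly where $H^1$ vanishes. We measure changes of $z$ in the norm

$$\|(a,b)\|_X=X^{k+4}|a|+X^{k+1}|b| .$$

**Lemma IV.1 (Labels).** *For large $R$, each $\Phi^i_t$ is injective on $\{X,Y>R/2\}$. Its inverse $Z^i(t,z)$ is a $C^1$ function of $(t,z)$ on an open set. If $Z\in\mathcal K$ and $\|z-\Phi^i_t(Z)\|_X$ is below a fixed positive constant, then $Z^i(t,z)$ is defined and*

$$|Z^i(t,z)-Z|=O\big(\|z-\Phi^i_t(Z)\|_X\big).$$

### B. The Free Space

Since the lines of $\mathcal L$ are rational, there is a rational $\gamma\in(0,1/4)$ such that every lattice point within $2\gamma$ of $\mathcal L$ lies on $\mathcal L$. Choose a rational $\alpha>0$, independent of $R$, such that on $\mathcal K$ both $\tau(X)$ and $\tau(Y+1)$ lie between $12\alpha X^{-3}$ and $X^{-3}/(3\alpha)$. Let $D$ be the closed set of pairs $(Z,t)$ such that

$$Z\in\mathcal K,\qquad |t|\le 2\alpha^{-1}X^{-3},\qquad\text{and}\qquad \operatorname{dist}(Z,\mathcal L)\le\gamma\ \text{ if }\ |t|<\alpha X^{-3}.$$

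For $i=0,1$, the *layer* $F^i$ consists of the points $(t,y,v)$ whose *label* $Z=Z^i(t,z)$ is defined and satisfies

$$(Z,t)\in D,\qquad |y_j|\le X^{-3k/4}\ \ (3\le j\le\kappa),\qquad |v|\le X^{-3k/2},$$

together with

$$-X^{-k-2}\le q\le0\quad\text{if } i=0,\qquad\quad 0\le q-H^1(Z,t)\le X^{-k-2}\quad\text{if } i=1. \tag{4}$$

Points of a layer tend to the origin exactly when $X\to\infty$. Hence each $F^i\cup\{0\}$ is compact, and

$$F=F^0\cup F^1\cup\{0\}$$

is a compact semialgebraic set. For large $R$ it lies in a ball on which $\Psi$ is a bi-Lipschitz diffeomorphism.

A point of $F^0\cap F^1$ has $q=H^1=0$. By (3), its two labels satisfy

$$Z^0-Z^1\in\{0,(-1,0)\}\ \text{ if }t\ge0,\qquad Z^0-Z^1\in\{0,(0,1)\}\ \text{ if }t\le0, \tag{5}$$

and they are equal when $|t|\le 6\alpha X^{-3}$.

The *anchor* $P(Z,t)$ is the point with first coordinate $t$, with $z=\Lambda(Z)$, and with $y_2=\dots=y_\kappa=0$ and $v=0$. Write $t_Z=2\alpha X^{-3}$. The anchors $P(Z,t_Z)$ with $Z\in\operatorname{int}\mathcal K$ form a connected subset of $\operatorname{int}F$. **The scene $\Omega$** is the image under $\Psi$ of the component of $\operatorname{int}F$ that contains them. It is semialgebraic, and $\operatorname{cl}\Omega\subset\Psi(F)$.

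The next lemma turns motions of the exact chained form into motions of $\Sigma$ with the same endpoints.

**Lemma IV.2 (Lifting).** *Let $X$ be large. Let $I\subset[-2\alpha^{-1}X^{-3},2\alpha^{-1}X^{-3}]$ be a closed interval of length at least $\alpha X^{-3}$. Let $f$ be smooth on $I$, with $|f^{(j)}|\le X^{-3k/4-1}$ for $0\le j\le\kappa+1$. Then there is a trajectory $t\mapsto(t,y(t),0)$, $t\in I$, of length $O(X^{-3})$, such that*

$$|y_j(t)-f^{(j)}(t)|=O(X^{-k-9}),\qquad 0\le j\le\kappa,$$

*and $y_j=f^{(j)}$ at both ends of $I$.*

## V. Short Trajectories and Walks in the Lattice Graph

We prove that the robot can follow walks in $G$ cheaply, and that it can do nothing else cheaply.

**Theorem V.1 (Walks give short trajectories).** *Let $Z_1,Z_2$ be edges of $G$ that share a vertex of sufficiently large index $\nu$. Then $P(Z_1,0)$ and $P(Z_2,0)$ are joined in $\Psi^{-1}(\Omega)$ by a trajectory of length $O(\nu^{-2})$.*

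*Proof.* Let $Z=(X,Y)$ be a lattice point of $\mathcal K$ at distance at least $3$ from $\partial\mathcal K$, and let $Z^-=(X-1,Y)$. We first join $P(Z,t_Z)$ to $P(Z^-,t_{Z^-})$ in $\operatorname{int}F$ at cost $O(X^{-3})$.

Write $\tau=\tau(X)$, $\rho=X^{-k-3}$, and $\bar t=\alpha^{-1}X^{-3}$. Fix a smooth function $\varphi$ supported in $(1/4,2)$, equal to $1$ on $[1/3,5/3]$, with $\int\varphi=\int u\varphi=0$. Let $\tilde h$ be the convolution of $h(X,\cdot)$ with a fixed even mollifier scaled to width $X^{-9}$. It has the same integral and first moment as $h$, and

$$|\tilde h-h|=O(X^{-k-4}),\qquad \tilde h^{(j)}=O(X^{-k+2+9j}).$$

For $j\le\kappa-1$ the last bound is $O(X^{-3k/4-7})$. Hence Lemma IV.2 applies to each function $f$ below.

*Outward leg.* On $[t_Z,\bar t]$ define $f$ by

$$f''=\tilde h+\rho\,\varphi(t/\tau),\qquad (f-tf',f')=\Lambda(Z)\ \text{ at }t=t_Z .$$

The pair $(f-tf',f')$ has derivative $(-t,1)f''$. By the moment conditions it equals $\Lambda(Z^-)$ near $\bar t$. The lifted trajectory therefore runs from $P(Z,t_Z)$ to $P(Z^-,\bar t)$.

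We have $f''-h=O(\rho)$ and $\|(-t,1)\|_X=O(X^{k+1})$. Adding the lifting error gives

$$\|z-\Phi^1_t(Z)\|_X=O(\rho X^{k+1}X^{-3})+O(X^{k+4}X^{-k-9})=O(X^{-5}).$$

By Lemma IV.1, $Z^1=Z+O(X^{-5})$ along the leg. So $H^1(Z^1,t)=h(X,t)+O(X^{-k-4})$, and

$$q-H^1(Z^1,t)=\rho\,\big(\varphi(t/\tau)+O(1/X)\big).$$

For $t\in[\tau/3,5\tau/3]$, all inequalities defining $F^1$ hold strictly. For the remaining $t$, the function $H^1$ vanishes near the point. By (3), both labels are then defined and lie within $O(X^{-5})$ of $Z$ or $Z^-$. Since $|q|=O(\rho)$, nearby points with $q\ge0$ lie in $F^1$ and those with $q\le0$ lie in $F^0$. Thus the leg lies in $\operatorname{int}F$.

*Return leg.* On $[t_{Z^-},\bar t]$ take $f''=-\rho\,\varphi(t/\tau)$, with $(f-tf',f')=\Lambda(Z^-)$ at both ends. The same estimates give

$$Z^0=Z^-+O(X^{-5}),\qquad q=-\rho\,\big(\varphi(t/\tau)+O(1/X)\big).$$

For $t\in[\tau/3,5\tau/3]$ the point is interior to $F^0$. For smaller $t$ we have $Z^1=Z^0$, and for larger $t$ we have $Z^1=Z^0+(1,0)$. In both cases $H^1$ vanishes nearby, and the point is interior to $F$ as before. Traversing this leg backward completes the maneuver.

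The same construction in $t<0$, with $h(Y+1,-t)$ in place of $h(X,t)$, joins $P(Z,-t_Z)$ to $P((X,Y+1),-t_Z)$. If $Z\in\mathcal L$, lifting the affine function with coefficients $\Lambda(Z)$ joins $P(Z,0)$ to each of $P(Z,\pm t_Z)$ at cost $O(X^{-3})$. Along these last trajectories $H^1=0$, $q=O(X^{-k-9})$, and both labels are $Z+O(X^{-5})$. They too lie in $\operatorname{int}F$.

Finally, the segment from $Z_1$ to $Z_2$ contains $O(\nu)$ lattice points. For large $\nu$ they all lie well inside $\mathcal K$ and have $X=\Theta(\nu)$. Concatenating the maneuvers gives length $O(\nu\cdot\nu^{-3})$. The result lies in $\Psi^{-1}(\Omega)$ because $P(Z_1,0)$ is connected to $P(Z_1,t_{Z_1})$ in $\operatorname{int}F$. ∎

Suppose that a point of $F\setminus\{0\}$ has a label within $\gamma$ of $\mathbb Z^2$, and round that label to the nearest lattice point. The *current vertex* is the row of the rounded label if $t\ge0$, and its column if $t\le0$. At $t=0$ both are current. By (5), this does not depend on which layer is used.

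**Theorem V.2 (Short trajectories give walks).** *There is $c_0>0$ such that the following holds for large $L$. Let $Z$ be an edge whose component $\mathcal C$ has all indices at least $L$. Let $x$ be a trajectory in $F$ that starts at $P(Z,0)$ and has length less than $c_0L$. Until $x$ first reaches the origin:*

- *(a) its labels stay within $\gamma/2$ of $\mathbb Z^2$;*
- *(b) whenever $t=0$, its rounded label is an edge of $G$;*
- *(c) its current vertex lies in $\mathcal C$.*

*If $x$ reaches the origin, then the index of its current vertex tends to infinity, so $\mathcal C$ is infinite.*

*Proof.* Parameterize $x$ by arc length. On either layer we have $|y|=O(X^{-3k/4})$, $|v|\le X^{-3k/2}$, and $|t|^k=O(X^{-3k})$. The equations (2) for $j=0,1$, both available because $\kappa\ge2$, give

$$\dot z=(-t,1)\,q\,\dot t+O(X^{-3k/2}).$$

Differentiating $z=\Phi^i_t(Z^i)$ and subtracting yields

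$$D\Phi^i_t\,\dot Z^i=(-t,1)\,(q-H^i)\,\dot t+O(X^{-3k/2}).$$

By (4) and Lemma IV.1, at almost every time when $x\in F^i$,

$$|\dot Z^i|=O(X^{k+1}X^{-k-2})+O(X^{4-k/2})=O(1/X). \tag{6}$$

Let $\psi(s)$ be the distance from the label of $x(s)$ to $\mathbb Z^2$. By (5) it is well defined and continuous while $x\ne0$. Locally it is a continuous selection from at most two Lipschitz functions, one for each layer. It is therefore locally Lipschitz, and its derivative agrees almost everywhere with that of the selected function. Thus $|\dot\psi|=O(1/X)$, however often $x$ changes layers.

Consider the maximal initial time interval on which $x\ne0$ and $\psi<\gamma$. By (5), the current row is locally constant on the set of times with $t\ge0$. Likewise the current column is locally constant on the set with $t\le0$. When $t=0$, the label is within $\gamma$ of $\mathcal L$. Its rounding is then within $2\gamma$ of $\mathcal L$, so it is an edge joining the two current vertices.

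The component of the current vertex is therefore locally constant, and so it equals $\mathcal C$. Since $X=\Theta(Y)$ on $\mathcal K$, we get $1/X=O(1/L)$ on this interval. Now $\psi(0)=0$ and $|\dot\psi|=O(1/L)$, so $\psi\le\gamma/2$ if $c_0$ is small enough. Hence the interval ends only when $x$ ends or reaches the origin. In the latter case $X$ and $Y$ tend to infinity. ∎

## VI. Undecidability of Optimal Motion Planning

### A. A Fixed Scene for Every System with Two or More Constraints

**Theorem VI.1 (Cost trichotomy).** *Let $\Sigma$ satisfy (A), with $n-m\ge2$. There are a scene $\Omega$ and an algorithm that, given $e\in\mathbb N$ and an integer $K\ge2$, outputs a query in $\Omega$ such that:*

- *(i) if $e\in\mathrm{Acc}$, then $c^*\le c^\circ\le1/K$;*
- *(ii) if $e\in\mathrm{Rej}$, then $K\le c^*\le c^\circ$;*
- *(iii) if $e\in\mathrm{Div}$, then $c^*\le1/K$ and $c^\circ\ge K$.*

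*Proof.* Take $\Omega$ from Section IV. Let $L=CK$ for a large fixed integer $C$, and obtain $Z$ and $Z'=(X',Y')$ from Lemma II.2. Let $x_{\rm init}=\Psi(P(Z,0))$. Let $\mathcal M_{\rm goal}$ be the ball of radius $(X')^{-2k}$ about $\Psi(P(Z',0))$.

On the closed ball, $t$, $v$, and $y_2,\dots,y_\kappa$ are $O((X')^{-2k})$. By Lemma IV.1, both labels are $Z'+O((X')^{4-k})$. Hence the closed ball lies in $\Omega$, and on it the current vertex is an end of $Z'$.

A simple path in the component of $Z$ or $Z'$ uses each row and each column at most once. By Theorem V.1, it can be followed in $\Omega$ at cost

$$O\Big(\sum_{\nu\ge L}\nu^{-2}\Big)=O(1/L). \tag{7}$$

This bound does not depend on the number of edges in the path. It proves (i).

If $e\in\mathrm{Div}$, both components are infinite and locally finite. By König's lemma, each contains an infinite simple path starting at an end of its given edge. The two corresponding trajectories have length $O(1/L)$ by (7). They converge to $\Psi(0)\in\operatorname{cl}\Omega$, since their labels tend to infinity. Following the first and then reversing the second gives a feasible trajectory, so $c^*\le1/K$.

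By Theorem V.2, a feasible trajectory whose coordinate length is less than $c_0L$ has only two possibilities. It may avoid $\Psi(0)$, in which case $Z'$ is in the component of $Z$. Or it may reach $\Psi(0)$, in which case that component is infinite. For $e\in\mathrm{Rej}$ both are impossible, which proves (ii). For $e\in\mathrm{Div}$ the first is impossible. Since $b>0$ on both layers, $\Psi(0)\notin\Omega$, and so $c^\circ\ge K$. ∎

The next three corollaries concern this system and scene.

**Corollary VI.2 (No approximation algorithm).** *For no $K_0$ is there an algorithm that solves cost estimation with tolerance $K_0$ on all queries in $\Omega$.*

*Proof.* Choose $K>3K_0^2$. The output would be at most $2K_0$ for $e\in\mathrm{Acc}$ and greater than $2K_0$ for $e\in\mathrm{Rej}$. This would separate Acc from Rej. ∎

By an *anytime planner* we mean a possibly randomized Turing machine that reads a query and prints a sequence of rational numbers, each at least $c^*$. Upper bounds on the lengths of the feasible trajectories found so far are an example. We place no restriction on its method or running time.

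**Corollary VI.3 (No asymptotically optimal planner).** *For every anytime planner and every integer $K\ge2$, there is a query in $\Omega$ with $c^*\le1/K$ on which the planner never prints a number below $K$.*

*Proof.* Let $S$ be the set of $e$ for which some finite sequence of random bits makes the planner print a number below $K$ on the query of Theorem VI.1. This set is recursively enumerable, and it misses Rej by (ii). It cannot be the whole complement of Rej, because Rej is recursively enumerable and undecidable. Any $e\notin S\cup\mathrm{Rej}$ gives the required query. ∎

DPRM\* and DFMT\* use exact steering and collision checking, which a Turing machine may be unable to perform. The following bound holds even when these operations are supplied by oracles.

**Corollary VI.4 (No computable sample size).** *Suppose that $\Sigma$ also satisfies the assumptions $A_\Sigma$ of [1], so that all points are regular. Consider the query of Theorem VI.1 for $e\in\mathrm{Acc}$.*

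- *(a) With the connection radius of [1], the probability that DPRM\* or DFMT\* returns a path of cost at most $2/K$ tends to one as the number $N$ of samples grows.*
- *(b) If $N\le T(e)$, neither returns a path of cost less than $K$, for any samples and any radius.*

*In particular, no computable function of the query bounds the number of samples needed.*

*Proof.* The trajectory constructed for (i) has positive clearance and ends at the center of the goal. So (a) follows from [1, Theorem VI.1] and the fact that DPRM\* does at least as well as DFMT\*.

For (b), a returned path consists of at most $N$ pieces, each a shortest trajectory in the absence of obstacles. Suppose its cost is less than $K$, so that Theorem V.2 applies. Fix a checkpoint $E$. The path reaches either the goal or the origin, so its current vertex leaves the finite component of $Z$ in $G-E$. By the local constancy shown in the proof of Theorem V.2, there is a first time $s''$ at which $t=0$ and the rounded label is $E$.

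The rounded label is locally constant near $t=0$, and $E\ne Z$. Hence $s''$ ends an interval $(s',s'')$ on which $t\ne0$, where $t(s')=0$ and the rounded label at $s'$ differs from $E$. On this interval the current vertex is constant, say of index $\nu$, so $X=\Theta(\nu)$.

The rounded label can change only where $Z^0\ne Z^1$. This requires $|t|>6\alpha X^{-3}$, so the length of this subarc is at least a constant times $\nu^{-3}$. Its endpoints, however, are within $O(\nu^{-3k/4})$ of the origin. For a regular system, brackets of length at most $\kappa+1$ span. The obstacle-free distance between the endpoints is thus

$$O\big(\nu^{-27\kappa/(\kappa+1)}\big)=O(\nu^{-18}).$$

The subarc is not a shortest trajectory, so its interior contains a junction between two pieces. Different checkpoints give disjoint open intervals. Hence there are at least $T(e)$ junctions, and $N>T(e)$. ∎

### B. Scenes with Smooth Boundary

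The scene above narrows to a cusp at $\Psi(0)$. With more states, the construction can be placed on the boundary of a smooth scene. Let $\Sigma_8$ have states $x=(t,y_0,y_1,y_2)$, $w=(w_0,w_1)$, and $\zeta\in\mathbb R^2$, controls in $[-1,1]^3$, and dynamics

$$\dot t=u_1,\quad \dot y_0=y_1u_1,\quad \dot y_1=y_2u_1,\quad \dot y_2=u_2,$$

$$\dot w_0=u_3,\quad \dot w_1=w_0u_1,\quad \dot\zeta=(w_0^2,w_0^3)\,u_1 .$$

This system satisfies (A) and has growth vector $(3,5,7,8)$ at every point.

**Theorem VI.5 (Smooth obstacles).** *Fix an integer $r\ge1$. There is an algorithm that, given $e$ and $K$, outputs a scene and a query for $\Sigma_8$ such that $\mathcal M_{\rm free}$ is a compact $C^r$ manifold with boundary, and*

$$c^*\le7\ \text{ if }e\notin\mathrm{Rej},\qquad c^*\ge K\ \text{ if }e\in\mathrm{Rej}.$$

*Consequently, over such scenes no algorithm approximates $c^*$ within a constant factor, and no anytime planner always comes within a constant factor of $c^*$.*

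*Proof.* Build $F\subset\mathbb R^4$ for the exact chained form in $x$, with $\Psi$ the identity and $R$ so large that $|x|<1$ on $F$. Take $Z,Z'$ from Lemma II.2, with $L$ a large multiple of $K$. Let $I$ be the segment obtained from $P(Z,0)$ by raising $y_2$ from $0$ to $3$. Let $I'$ be obtained from $P(Z',0)$ by lowering $y_2$ to $-3$. These segments are disjoint trajectories. Put $E=F\cup I\cup I'$.

Every closed semialgebraic set is the zero set of a $C^r$ semialgebraic function [26]. Squaring and adding a cutoff term, we obtain such a function $f\ge0$ for $E$, with $f\ge1$ outside a ball. These requirements are first-order. By Tarski's theorem, $f$ can be defined over $\mathbb Q$ and found by search.

Let $\omega(q)$ be the unit vector of argument $4\arctan q$, which is a rational function of $q$. Let $\chi=p/(1+p)$, where $p(q)=\max(0,q^2-4)^{r+1}$. Define

$$V=f(x)+|w|^2+|\zeta|^2,\qquad \Gamma=\omega(y_2)\cdot\zeta+\chi(y_2)-\lambda V .$$

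Where $V=0$ we have $\partial_\zeta\Gamma=\omega\ne0$. On $\{V>0\}$, the $C^1$ semialgebraic function $(\omega\cdot\zeta+\chi)/V$ has finitely many critical values. We can therefore find an integer $\lambda\ge\max(L,3)$ for which $0$ is a regular value of $\Gamma$.

On $\{\Gamma\ge0\}$ we have $\lambda V\le|\zeta|+1$. It follows that $\zeta$ is bounded and $f+|w|^2\le2/\lambda<1$. So this set is a compact $C^r$ manifold with boundary.

Let the start and the center of the goal be the outer ends of $I$ and $I'$, with $w=\zeta=0$. Both have $\Gamma>0$. They lie in the same component of $\{\Gamma>0\}$. Indeed, their projections are joined by a continuous path in $E$, over which we may take $w=0$ and $\zeta=\omega(y_2)/(2\lambda)$. Take this component as the scene. Its closure is a component of $\{\Gamma\ge0\}$. Choose a goal ball of radius less than $1$ with closure in the scene.

If $e\notin\mathrm{Rej}$, follow $I$, then the short trajectory in $F$ from Theorem VI.1, and then $I'$, keeping $w=\zeta=0$. Along this trajectory $\Gamma=\chi\ge0$, and its cost is at most $7$.

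Now let $e\in\mathrm{Rej}$. Every feasible trajectory has a subarc in $\{|y_2|\le2\}$ running from $y_2=2$ to $y_2=-2$. On it $\lambda V\le\omega\cdot\zeta$. In arc length,

$$|\dot\zeta|\le2w_0^2\le(2/\lambda)\,|\zeta| .$$

By Gronwall's inequality, $\zeta$ vanishes on this subarc either nowhere or identically.

If $\zeta$ vanishes nowhere, then $\omega\cdot\zeta>0$, so the argument of $\zeta$ stays within $\pi/2$ of that of $\omega$. The latter changes by $8\arctan2>2\pi$. The argument of $\zeta$ thus changes by more than $\pi$, at a rate of at most $2/\lambda$. The length is at least $\pi\lambda/2\ge K$.

If $\zeta$ vanishes identically, then $V=0$, and the projection to $x$ is a trajectory in $E$ from $I$ to $I'$. Between its first visit to $I'$ and its last preceding visit to $I$, it lies in $F$. The sets $I\cap F$ and $I'\cap F$ are segments of length less than $1$ ending at the anchors. Adding parts of them gives a trajectory in $F$ from $P(Z,0)$ to $P(Z',0)$. By Theorem V.2 and Lemma II.2(b), the subarc has length at least $c_0L-2\ge K$.

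The two consequences follow as in Corollaries VI.2 and VI.3. ∎

### C. Discussion

These results are consistent with the theorems of [1] and with finite-sample bounds that take the clearance $\delta$ as an input. In case (i) of Theorem VI.1, a short path of positive clearance exists. Its clearance, however, is determined by the largest integer in a halting computation, and it cannot be bounded below computably from the query. Corollary VI.4 shows that the unspecified threshold in the rate bounds of [1] cannot be replaced by a computable expression in the problem data.

Corollary VI.3 shows that the clearance hypothesis is not a weakness of sampling: no planner can do without some such hypothesis. Theorem VI.5 shows that excluding infinitesimally narrow passages is not an adequate substitute for it.

The construction is a worst case. Its obstacles are subsets of the configuration space, and we do not claim that they arise from obstacles in a planar workspace. Theorem VI.5 concerns $c^*$ only, for one system, with the scene as part of the input.

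## VII. Conclusions

For every driftless system satisfying (A) with at least two constraints, we constructed a semialgebraic scene in which every query is feasible but the optimal cost cannot be approximated. Controllability thus makes feasibility a geometric question while leaving optimality undecidable.

Several cases remain open. Systems with one constraint, including the Reeds–Shepp car simulated in [1], provide only one counter, and our proof does not apply to them. We do not know whether $c^\circ$ is computable for scenes with smooth boundary. It would also be useful to decide whether polyhedral obstacles, or workspace obstacles for a car with trailers, already suffice for undecidability.

## Appendix

### Proof of Lemma II.1

We linearize along a nonsingular trajectory, in the spirit of [27], and put the linearization in the classical single-input canonical form.

*A nonsingular arc.* For a bracket-generating system, the endpoint map on $L^2$ controls has a regular point. This is a standard step in the proof of Chow's theorem [23, Ch. 3]. Regular points form an open set, so some polynomial control is regular. Its trajectory is analytic, and it is nonconstant because $\kappa>0$.

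Regularity means that no nonzero solution of the adjoint equation annihilates $\Delta$ along the trajectory. By analyticity, the same holds on every subarc. Choose a short embedded subarc with nonzero velocity.

Take analytic coordinates $(t,w,\zeta)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^\kappa$ in which this arc is the $t$-axis and $\Delta=\operatorname{span}(\partial_t,\partial_w)$ along it. Write $O_j$ for terms that vanish to order $j$ on the axis. The constraints are

$$d\zeta=\big(B(t)\zeta+C(t)w+O_2\big)\,dt+O_1\,dw .$$

Multiplying $\zeta$ by the inverse of a fundamental matrix of $B$ makes $B=0$. No constant row vector $\ell\ne0$ satisfies $\ell C(t)=0$ on an interval, since $\ell\,d\zeta$ would then be an annihilating adjoint solution.

*Reduction to one input.* We can therefore choose distinct times $t_1,\dots,t_\kappa$ and vectors $\eta_i$ such that the $C(t_i)\eta_i$ form a basis of $\mathbb R^\kappa$. Let $\eta(t)$ be a polynomial with $\eta(t_i)=\eta_i$, and put $\beta=C\eta$. The components of $\beta$ are linearly independent analytic functions, so their Wronskian is nonzero somewhere. Move the origin of $t$ to such a point. Then $\eta(0)\ne0$, and we may write $w=\eta(t)\xi+E(t)v$ with the matrix $(\eta,E)$ invertible near $0$.

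Let $V_0$ and $V_i$ be the sections of $\Delta$ of the forms $\partial_\xi+O_1\partial_\zeta$ and $\partial_{v_i}+O_1\partial_\zeta$. Introduce new coordinates by

$$(t,\xi,\zeta,v)\longmapsto\exp\Big(\sum_i v_iV_i\Big)\exp(\xi V_0)\,(t,0,\zeta,0).$$

This changes only $\zeta$, and only by $O_2$. On $\{v=0\}$, the distribution now contains $\partial_\xi$, the $\partial_{v_i}$, and a field $\partial_t+(\beta\xi+O_2)\partial_\zeta$. The constraints thus become

$$d\zeta=\beta(t)\,\xi\,dt+\theta,$$

where $\theta$ has coefficients $O(\xi^2+|\zeta|^2+|v|)$.

*Chained form.* Define a row vector $\ell(t)$ by $\ell\beta^{(i)}=0$ for $i\le\kappa-2$ and $\ell\beta^{(\kappa-1)}=1$. Differentiation gives

$$\ell^{(j)}\beta^{(i)}=0\ \text{ for }i+j\le\kappa-2,\qquad \ell^{(j)}\beta^{(i)}=(-1)^j\ \text{ for }i+j=\kappa-1 .$$

Hence $\ell,\dots,\ell^{(\kappa-1)}$ are independent. Set

$$y_j=\ell^{(j)}\zeta\quad(j<\kappa),\qquad y_\kappa=\ell^{(\kappa)}\zeta+(-1)^{\kappa-1}\xi .$$

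This is an invertible linear change of $(\zeta,\xi)$, and the constraints become $dy_j-y_{j+1}dt=\ell^{(j)}\theta$. Solving for $dy_0,\dots,dy_{\kappa-1}$ gives (2) with coefficients $O(|y|^2+|v|)$.

*Algebraic coefficients.* Replace the chart by its Taylor polynomial $\Psi$ of degree $k+1$. This preserves the Taylor coefficients of the $\theta_j$ through degree $k$. In particular, the coefficients of $t^i$ and $t^iy_j$ vanish for $i<k$, and this implies the claimed bound.

In addition to these vanishing conditions, require that $\Psi(0)$ lie in a fixed rational ball inside $\mathcal M$, that $D\Psi(0)$ be invertible, and that $dt,dy_\kappa,dv$ be independent on $\Delta$ at $0$. Since the $g_i$ are rational over $\mathbb Q$, these conditions define a semialgebraic set of coefficient vectors for $\Psi$. It is nonempty, so it has a real algebraic point. ∎

### Proof of Lemma II.2

A counter machine has finitely many states and counters. Each nonterminal state either increments a counter, or tests a counter and decrements it if it is positive. By [20], there is a deterministic counter machine that, started with $e$ in its first counter, accepts if $e\in\mathrm{Acc}$, rejects if $e\in\mathrm{Rej}$, and otherwise runs forever.

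We modify it in two ways. We add a clock counter that is incremented after every original instruction. After acceptance, new states empty all the counters and stop in a final state. The rejecting state remains terminal. Let $T(e)$ be the number of steps before acceptance. It has no computable bound on Acc, since Acc is undecidable.

Each configuration has finitely many immediate predecessors. If it precedes the emptying phase, its clock value bounds the length of every run that leads to it. Such a configuration therefore has only finitely many ancestors.

Number the states $0,\dots,S-1$ and assign distinct primes $\pi_j$ to the counters. For $J$ coprime to these primes, encode state $\sigma$ and counter values $n_j$ by

$$SJ\prod_j\pi_j^{n_j}+\sigma .$$

Every integer at least $S$ is the code of a unique configuration and a unique $J$. On codes, the instructions for the counter with prime $\pi$ act as follows, for $l=0,1,2,\dots$:

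- increment: $Sl+\sigma\mapsto S\pi l+\sigma'$;
- decrement: $S\pi l+\sigma\mapsto Sl+\sigma'$;
- test finding zero: $S(\pi l+j)+\sigma\mapsto S(\pi l+j)+\sigma''$, for $0<j<\pi$.

The step map thus preserves $J$. It is described by finitely many rules $p_il+r_i\mapsto p_i'l+r_i'$, indexed by $i=1,\dots,i_0$, with disjoint domains and $0\le r_i<p_i$. Choose a prime $\bar p$ larger than $i_0$ and all $p_i,p_i'$. Let $\mathcal L$ be the union of the lines

$$\{(p_il+r_i,\ \bar p\,l+i):l\in\mathbb R\},\qquad \{(p_i'l+r_i',\ \bar p\,l+i):l\in\mathbb R\}.$$

By coprimality, a positive lattice point on one of these lines has $l\in\{0,1,2,\dots\}$. So row $\bar p\,l+i$ is adjacent exactly to the two columns related by that instance of rule $i$. Apart from isolated rows and the components of columns below $S$, the graph $G$ therefore consists of one copy of the undirected configuration graph for each $J$, with every step subdivided by a row.

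Choose $J\ge\bar pL$ coprime to the $\pi_j$. All columns and rows in its copy then have index at least $L$. Let $Z$ join the initial configuration to the row of its first step. Let $Z'$ be an edge at the final configuration with all counters zero. The component of $Z'$ is infinite, because the emptying phase can start from any counter values.

Since the machine is deterministic, two configurations are in the same component exactly when their forward runs meet. If $e\in\mathrm{Rej}$, the component of $Z$ consists of a rejecting configuration, its finitely many ancestors, and their steps. If $e\in\mathrm{Div}$, the clock grows without bound and the run never meets the final configuration. This proves (b) and (c).

If $e\in\mathrm{Acc}$, the run reaches the final configuration. Let it begin with configurations $B_0,\dots,B_{T(e)}$. For $1\le j\le T(e)$, delete the edge between $B_j$ and the row of the $j$-th step. This leaves $Z$ in the finite component formed by $B_{j-1}$, its ancestors, and their steps, which contains neither end of $Z'$. These $T(e)$ edges are checkpoints, which proves (a). ∎

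### Proof of Lemma IV.1

For fixed $i$ and $t$, the map has the form

$$\Phi^i_t(X,Y)=\big(a_2(Y)-a_1(X),\;b_1(X)+b_2(Y)\big).$$

For $i=1$,

$$b_1=X^{-k}+\mu\,W_0(t/\tau),\qquad a_1=X^{-k-3}+\mu\tau\,W_1(t/\tau),$$

where $W_0$ and $W_1$ are the primitives of $W$ and $uW$ that vanish at $0$. These primitives are $C^1$, and their derivatives are supported in $[1/2,3/2]$. The added terms thus have $X$-derivatives $O(X^{-k-2})$ and $O(X^{-k-5})$, uniformly in $t$. For $i=0$ they are absent. In both cases,

$$b_1'=-kX^{-k-1}\big(1+O(1/X)\big),\qquad a_1'=-(k+3)X^{-k-4}\big(1+O(1/X)\big).$$

The same formulas hold for $b_2'$ and $a_2'$ with $Y$ in place of $X$. For large $R$, all four functions are strictly decreasing.

Suppose $(X,Y)$ and $(\tilde X,\tilde Y)$ have the same image and $X<\tilde X$. Equality of the first components forces $Y<\tilde Y$, while equality of the second forces $Y>\tilde Y$. So $X=\tilde X$, and then $Y=\tilde Y$. The Jacobian determinant $-a_1'b_2'-a_2'b_1'$ is negative. Since $\Phi^i$ is jointly $C^1$, the inverse function theorem gives the regularity of $Z^i$.

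Now fix $Z\in\mathcal K$, and multiply the two components of $\Phi^i_t$ by $X^{k+4}$ and $X^{k+1}$. On the unit disc about $Z$, the differential of the resulting map is within $O(1/X)$ of the constant matrix

$$\begin{pmatrix}k+3&-(k+3)(X/Y)^{k+4}\\-k&-k(X/Y)^{k+1}\end{pmatrix}.$$

This matrix and its inverse are bounded uniformly on $\mathcal K$. The contraction mapping principle gives a Lipschitz inverse on a ball of fixed radius, which is the last claim. ∎

### Proof of Lemma IV.2

Write $I=[t_0,t_1]$ and $\varepsilon=X^{-3k/2}$. For $\eta\in\mathbb R^\kappa$ with $|\eta|\le\varepsilon$, let $p_\eta$ be the polynomial of degree at most $2\kappa+1$ whose derivatives of orders $0,\dots,\kappa$ vanish at $t_0$ and equal $(\eta,0)$ at $t_1$. Rescaling $I$ to unit length shows that its derivatives through order $\kappa+1$ are

$$O(\varepsilon X^{3\kappa+3})=O(X^{-k-9}),$$

where we used $k/2=18\kappa\ge3\kappa+12$.

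Prescribe $v=0$ and $y_\kappa=(f+p_\eta)^{(\kappa)}$, and solve (2) for $y_0,\dots,y_{\kappa-1}$ with $y_j(t_0)=f^{(j)}(t_0)$. While $|y|\le X^{-3k/4}$, the terms $\theta_j$ contribute $O(\varepsilon)$ to $dy_j/dt$. Gronwall's inequality gives

$$|y_j-(f+p_\eta)^{(j)}|=O(\varepsilon X^{-3}).$$

This keeps $|y|=O(X^{-3k/4-1})$, so the solution exists and satisfies the estimate on all of $I$.

Let $\mathcal E(\eta)\in\mathbb R^\kappa$ be the vector of differences $y_j-(f+p_\eta)^{(j)}$ at $t_1$, for $j<\kappa$. It is continuous in $\eta$, and $|\mathcal E(\eta)|\le\varepsilon$ for large $X$. Brouwer's theorem gives an $\eta$ with $\eta=-\mathcal E(\eta)$. For this $\eta$ we have $y_j(t_1)=f^{(j)}(t_1)$ for all $j\le\kappa$. The speed of the trajectory with respect to $t$ is bounded, so its length is $O(X^{-3})$. ∎
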